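# Contagious Overfitting: Shared Interpretations Can Reverse Occam's Razor

Claude

*Autonomous unpublished manuscript*

## Abstract

Rodríguez Farrés and Cerquides study agents who share beliefs over one network and interpretations of the hypotheses over another. They leave open what happens when interpretations also respond to data. We let agents be uncertain about what each hypothesis predicts, and revise this uncertainty with their signals. Signals take finitely many values and may be dependent across agents at bounded lags. The networks are primitive and pool the agents' data into the same distribution, as they do when they coincide or when all agents have the same data distribution. For hypotheses that accommodate this distribution and have a scaling limit around it, we find the almost sure limit of the log-belief ratios divided by $\log t$. The limit is a network version of the Schwarz–Watanabe complexity penalty, with a new term for the extent to which the interpretations an agent hears anticipate her next signal.

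Under nondegenerate noise, this gives a necessary and sufficient condition for a smooth true hypothesis to defeat all its more flexible extensions. The condition fails easily. Suppose that all agents start from the same interpretations, read the same news, and give their own interpretations positive weight. Unless they all read the news at the same time, every smooth true hypothesis of less than full dimension loses to some false rival. Each agent alone would reject this rival, yet the population almost surely becomes certain of it. Homophily can cause the same failure with independent signals. Under Bayesian revision and equal influence in the two networks, the cause is a normalizing constant that pooling discards, and retaining it restores the Bayesian exponent.

## 1 Introduction

A forwarded news item usually arrives with an explanation attached. The sender has already adjusted her account of each hypothesis to the item. A reader who adopts those accounts, and then checks them against the item, finds that the most adjustable hypothesis predicted it well. No signal was false, but a hypothesis has been credited with predicting something to which it was fitted.

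Rodríguez Farrés and Cerquides [16] introduced a model in which beliefs and interpretations travel over separate networks. They show that sharing interpretations can lead a population away from the truth, although it is generically safe when correctly specified agents have a common data distribution. Their interpretations never respond to data. They name this as the main limitation of the model and suggest that evidence might correct some misreadings.

We show that evidence does correct the readings, and that this creates a new failure. Once interpretations respond to data, every hypothesis able to accommodate the data ends up predicting them. A sharp theory then fits as well, in the limit, as a theory compatible with anything. A Bayesian still tells them apart, because flexibility costs her a multiple of $\log t$ in log-odds. This is Occam's razor, and the question is whether it survives conversation.

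There are four findings. They hold under Assumption 1, for hypotheses that are viable in the sense of Definition 3.1.

First, we compute the polynomial rate at which beliefs move between any two such hypotheses, including singular ones (Theorem 5.2). The networks and signals enter only through a *noise* matrix $\Sigma$ and a *leakage* matrix $K$.

Second, when $\Sigma$ is nonsingular, a smooth true hypothesis defeats all its extensions if and only if leakage is nonpositive in every direction that the hypothesis rules out (Theorem 6.3). The criterion does not depend on how strongly interpretations respond to data, provided that they respond at all.

Third, the criterion fails in ordinary situations. With common news and positive self-weights, any difference in reading times violates it (Corollary 6.4). With independent signals, a homophilous population can become certain of an association that is absent from every community and from the pooled data (Corollary 6.5).

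Fourth, under Bayesian revision and equal influence in the two networks, each hypothesis receives a subsidy equal to the accumulated disagreement about its meaning. A local correction removes it (Theorem 6.6).

**A running example.** We adapt the vaccination scenario of [16]. Three communities ask whether an ailment is linked to a vaccine. It is not, and they all read the same accurate hospital reports. Each would learn the truth alone, and so would the three together if they shared only beliefs. When they also share interpretations, all become certain that a link exists.

## 2 Related work

**Social learning.** Our belief update is the log-linear rule analyzed in [13, 15] and axiomatized in [14]. The comparison between sharing interpretations and sharing only beliefs comes from [16]. In those analyses the likelihoods do not depend on the signals, and the rates are exponential. Persuasion bias [2] concerns the excessive weight given to some signals. Our failure occurs even when every item receives the same long-run weight. In the averaging model of [5], homophily slows learning. Here it can change the conclusion.

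**Uncertain models.** Hare, Uribe, Kaplan and Jadbabaie [8] let agents be uncertain about their likelihoods, which remain private. The closest model is that of Hallgren, Hyland and Albarracin [7], whose agents pool beliefs within theories and support for theories over two networks. Our rule with $\eta=1$ is their rule with no forgetting and full sharing of support, applied to finite signals. They study it by simulation in a Gaussian setting. Our contribution is its asymptotic theory.

**Occam's razor.** For one Bayesian, the penalty is $\frac d2\log t$ in a regular model of dimension $d$ [9, 17], and $\lambda\log t$ to leading order in a singular model with learning coefficient $\lambda$ [18]. Jin [10] uses this to show that Bayesian learning selects the narratives with the smallest $\lambda$. We borrow from Watanabe [18] the use of a limiting posterior driven by a Gaussian, and of integration by parts to relate its moments. Our noise term resembles the variance factor found in [6] for prequential plug-in codes (see [1] for prequential scoring). Our leakage term is a network analogue of Efron's covariance penalty [3].

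**Opinion pooling.** Logarithmic pooling does not commute with marginalization [4]. Theorem 6.6 measures the long-run cost of this fact.

**Roadmap.** Section 3 gives the model. Sections 4 and 5 analyze interpretations and beliefs. Section 6 compares the outcome with belief-only learning, and Sections 7 and 8 discuss it. All proofs are in the appendices.

## 3 Model

### 3.1 Notation and preliminaries

The signal set $S$ is finite, and $\operatorname{ri}\Delta(S)$ is the set of distributions on $S$ with full support. For equivalent probability measures $\nu_j$ and nonnegative weights $a_j$ summing to one, $\prod_j\nu_j^{a_j}$ is the measure whose density is the weighted geometric mean of their densities. By Hölder's inequality its mass lies in $(0,1]$. Normalizing it gives the logarithmic pool.

### 3.2 Agents, hypotheses, and signals

There are $n$ agents and a finite set $\Theta$ of hypotheses. Agent $i$ observes $\omega_{it}\in S$ at each time $t\ge1$. She holds a *belief* $\mu_{i,t}\in\Delta(\Theta)$. For each $\theta$ she also holds an *interpretation* $\nu^\theta_{i,t}$, which is a probability measure on $\operatorname{ri}\Delta(S)$. It describes her uncertainty about the signal distribution $q$ that would prevail under $\theta$.

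### 3.3 Communication networks and standing assumptions

Beliefs travel over $A=[a_{ij}]$ and interpretations over $A'=[a'_{ij}]$.

**Assumption 1.**

- **(A1)** $A$ and $A'$ are row-stochastic and primitive, with stationary distributions $\pi$ and $\pi'$.
- **(A2)** The process $\omega_t=(\omega_{it})_i$, $t\in\mathbb Z$, is stationary. For some $L\ge0$ and every $t$, $(\omega_s)_{s\le t}$ is independent of $(\omega_s)_{s>t+L}$. Each agent's own signals are i.i.d. with law $f_i\in\operatorname{ri}\Delta(S)$.
- **(A3)** The networks pool the same data: $\sum_i\pi_if_i=\sum_i\pi_i'f_i=:\bar f$.
- **(A4)** Initial beliefs have full support. For each $\theta$, the measures $\nu^\theta_{i,0}$ have bounded densities with respect to one another.

Condition (A2) covers independent signals, as in [16], and common news read with different delays. Condition (A3) holds if $\pi=\pi'$ or if all $f_i$ are equal. Fix $\rho<1$ such that $A^r-\mathbf 1\pi^\top$ and $A'^r-\mathbf 1\pi'^\top$ are $O(\rho^r)$. Let $\nu^\theta$ be the logarithmic pool of the $\nu^\theta_{i,0}$ with weights $\pi'$.

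Give $\mathbb R^S$ the inner product $\langle x,y\rangle=\sum_s\bar f(s)x(s)y(s)$, with norm $|\cdot|$. We describe a distribution $q$ by its relative deviation
$$u=q/\bar f-1\ \in\ \mathcal U:=\{x\in\mathbb R^S:\langle 1,x\rangle=0\}.$$

**Definition 3.1 (Viable and smooth hypotheses).** Let $v(\varepsilon)=\nu^\theta(|u|\le\varepsilon)$. The hypothesis $\theta$ is *viable* if $v(\varepsilon)>0$ for all $\varepsilon>0$ and, as $\varepsilon\downarrow0$, the measures
$$B\mapsto \nu^\theta(u/\varepsilon\in B)/v(\varepsilon)$$
converge vaguely to a Radon measure $m_\theta$ on $\mathcal U$ satisfying $m_\theta(RB)=R^{2\lambda_\theta}m_\theta(B)$ for some $\lambda_\theta\ge0$ and all $R>0$.

The hypothesis is *smooth of dimension $d$* if, near $\bar f$, $\nu^\theta$ has a continuous positive density on an embedded $d$-dimensional $C^1$ manifold through $\bar f$. The case $d=0$ is a point mass.

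A smooth hypothesis is viable. Its measure $m_\theta$ is Lebesgue measure on the tangent space $T\subseteq\mathcal U$, and $\lambda_\theta=d/2$. Viability also allows boundaries, crossings, and densities that vanish or diverge like a power. The exponent $\lambda_\theta$ is the learning coefficient of [18].

A viable hypothesis can be false. "There is some effect" is viable when there is no effect, because it allows arbitrarily small ones.

### 3.4 The update rule

Fix a responsiveness $\eta\in(0,1]$.

**Step 1: interpretation pooling.** With $Z^\theta_{i,t}\in(0,1]$ the normalizer,
$$\hat\nu^\theta_{i,t}=\frac1{Z^\theta_{i,t}}\prod_j(\nu^\theta_{j,t-1})^{a'_{ij}},\qquad l_{i,t}(s\mid\theta)=\int q(s)\,\hat\nu^\theta_{i,t}(dq).\tag{S1}$$

**Step 2: belief pooling.**
$$\hat\mu_{i,t}(\theta)\propto\prod_j\mu_{j,t-1}(\theta)^{a_{ij}}.\tag{S2}$$

**Step 3: revision.**
$$\mu_{i,t}(\theta)\propto l_{i,t}(\omega_{it}\mid\theta)\,\hat\mu_{i,t}(\theta),\qquad \nu^\theta_{i,t}(dq)\propto q(\omega_{it})^\eta\,\hat\nu^\theta_{i,t}(dq).\tag{S3}$$

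For $\eta=1$, Step 3 is Bayes' rule. The excluded value $\eta=0$ would keep interpretations away from the data, as in [16]. The *belief-only benchmark* replaces $A'$ by $I$. The ratio of beliefs in two hypotheses does not depend on what else $\Theta$ contains, so we state results for pairs.

### 3.5 A running example: a suspected side effect

Each report says whether a patient is unvaccinated or vaccinated. Coverage is $70\%$ and the ailment is unrelated to the vaccine, so the reports $\xi_t$ are i.i.d. with law $f=(0.3,0.7)$. Everyone interprets $\theta_0$, "no link", as the point mass at $f$. Everyone initially interprets $\theta_1$, "some link", as a uniform distribution over the other possible shares.

Community 1 reads each report first and forwards it to Community 2, which forwards it to Community 3. Thus $\omega_{it}=\xi_{t-i+1}$. One network carries both channels:
$$A=A'=\begin{pmatrix}1/4&0&3/4\\3/4&1/4&0\\0&3/4&1/4\end{pmatrix},\qquad\pi=\pi'=(\tfrac13,\tfrac13,\tfrac13).$$

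## 4 Interpretation Dynamics: Consensus and Leakage

### 4.1 Closed form and consensus

**Proposition 4.1.** Under Assumption 1, uniformly in $q$ and in the signals,
$$\hat\nu^\theta_{i,t}(dq)\ \propto\ e^{O(\rho^t)}\prod_{r=1}^{t-1}\prod_jq(\omega_{j,t-r})^{\eta[A'^r]_{ij}}\ \nu^\theta(dq).\tag{1}$$
If $\theta$ is viable, then $l_{i,t}(\cdot\mid\theta)\to\bar f$ almost surely for every $i$.

So every viable hypothesis eventually reads the pooled data exactly. The group confidence of [16], which scores the limiting readings, is the same for all of them. The outcome is decided by how the readings approach their limit.

### 4.2 Noise and leakage

**Definition 4.2.** The *noise* $\Sigma$ and the *leakage* $K$ are the symmetric operators on $\mathcal U$ with quadratic forms
$$\langle e,\Sigma e\rangle=\lim_{t\to\infty}\frac1t\operatorname{Var}\Big(\sum_{s=1}^t\sum_j\pi'_j\,e(\omega_{js})\Big),$$
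$$\langle e,Ke\rangle=\sum_{r\ge1}\sum_{i,j}\pi_i[A'^r]_{ij}\,\mathbb E\big[e(\omega_{i,0})\,e(\omega_{j,-r})\big].$$

The limit exists by (A2). The series converges geometrically, because for $r>L$ the expectation factorizes and $\sum_j\pi'_j\mathbb E\,e(\omega_{j,0})=0$. Convexity of the variance and the i.i.d. property of each agent's signals give $0\preceq\Sigma\preceq I$.

To read $K$, choose an agent according to her belief influence, and trace her interpretation backward in time along a random walk on $A'$. Leakage is the total covariance between her new signal and the signals met on the way. A lone agent has $K=0$ and $\Sigma=I$.

**In the running example.** The population as a whole sees each report once, so $\Sigma=I$. When Community 2 reads a report, the interpretation she has just pooled already contains it with weight $3/4$. For Community 3 the weight is $3/4+9/16$, and for Community 1 it is zero. Averaging gives $K=\frac{11}{16}I$.

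## 5 Belief Dynamics and Consistency

For a viable $\theta$ and $z\in\mathcal U$, let $M_\theta(z)$ and $V_\theta(z)$ be the mean and covariance operator of the probability measure proportional to
$$\exp\big(\langle z,x\rangle-\tfrac12|x|^2\big)\,m_\theta(dx).$$
This is the rescaled interpretation after a data fluctuation $z$. Both functions have polynomial growth (Lemma A.1).

**Definition 5.1 (Occam score).** With $G\sim\mathcal N(0,\eta\Sigma)$,
$$\Xi(\theta)=\mathbb E\Big[\operatorname{tr}\big(KV_\theta(G)\big)-\frac1{2\eta}|M_\theta(G)|^2\Big].$$

**Theorem 5.2 (Occam's razor on a network).** Under Assumption 1, for all viable $\theta,\theta'$ and every agent $i$,
$$\frac1{\log t}\log\frac{\mu_{i,t}(\theta)}{\mu_{i,t}(\theta')}\ \longrightarrow\ \Xi(\theta)-\Xi(\theta')\qquad\text{almost surely.}$$
In particular, if all hypotheses are viable, beliefs concentrate almost surely on the maximizers of $\Xi$.

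The second term of $\Xi$ is the cost of fitting noise. The first rewards a hypothesis for being adjustable in the directions in which signals leak.

If $\theta$ is smooth and $P$ is the orthogonal projection onto its tangent space, then $M_\theta(z)=Pz$ and $V_\theta(z)=P$. Hence
$$\Xi(\theta)=\operatorname{tr}\big(P(K-\tfrac12\Sigma)\big),\tag{2}$$
whatever the value of $\eta$. For a lone agent this is Schwarz's penalty $-d/2$.

**In the running example.** We have $\Xi(\theta_0)=0$ and $\Xi(\theta_1)=\frac{11}{16}-\frac12=\frac3{16}$. Almost surely, every community's odds on the nonexistent link grow like $t^{3/16+o(1)}$.

## 6 Sharing Interpretations Versus Sharing Beliefs Only

### 6.1 The belief-only benchmark

**Definition 6.1 (Extension).** Let $\theta^\star$ be smooth with tangent space $T$. A viable $\theta'$ *extends* $\theta^\star$ if $m_{\theta'}$ is the product of Lebesgue measure on $T$ and a measure on $T^\perp\subseteq\mathcal U$ that is not concentrated at the origin.

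An extension keeps the local freedom of $\theta^\star$ and adds more. Every smooth hypothesis whose tangent space strictly contains $T$ is an extension. If $\theta^\star$ is a point, every viable hypothesis with $\lambda>0$ is one.

**Proposition 6.2 (The benchmark respects the razor).** Let Assumption 1 hold. Suppose that, for each $i$, in the population consisting of $i$ alone, $\theta^\star$ is smooth and $\theta'$ extends it. Then the odds of $\theta'$ against $\theta^\star$ tend to zero almost surely, for each isolated agent and for every agent in the belief-only benchmark. If $\theta'$ is smooth with $b$ more dimensions at every $f_i$, these odds are $t^{-b/2+o(1)}$.

### 6.2 When sharing is safe

**Theorem 6.3 (Exact safety criterion).** Let Assumption 1 hold with $\Sigma$ nonsingular, and let $\theta^\star$ be smooth with tangent space $T$.

1. Suppose $\langle e,Ke\rangle\le0$ for all $e\in T^\perp$. Then $\mu_{i,t}(\theta')/\mu_{i,t}(\theta^\star)\to0$ almost surely, for every extension $\theta'$ and every $i$.
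2. Suppose $\langle e,Ke\rangle>0$ for some $e\in T^\perp$. Then there is an extension $\theta'$ such that $\mu_{i,t}(\theta^\star)/\mu_{i,t}(\theta')\to0$ almost surely for every $i$. Its initial interpretation is common to all agents and gives probability zero to the support of $\nu^{\theta^\star}$.

The rival in part 2 says that $\theta^\star$ fails in direction $e$, but probably only slightly. Formula (2) shows that a smooth rival needs enough leakage to outweigh half the noise. This singular rival exploits any positive leakage.

### 6.3 Common news

**Corollary 6.4 (Unequal delays are unsafe).** Let $\omega_{it}=\xi_{t-d_i}$, where the $\xi_t$ are i.i.d. with full support and the $d_i$ are nonnegative integers. Assume (A1), full-support initial beliefs, common initial interpretations, and $a'_{ii}>0$ for all $i$. Let $\theta^\star$ be smooth of dimension less than $|S|-1$.

1. If all delays are equal, every extension of $\theta^\star$ is discarded almost surely.
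2. Otherwise there is a rival $\theta'$, giving probability zero to the support of $\nu^{\theta^\star}$, with the following property. For $\Theta=\{\theta^\star,\theta'\}$, almost surely every isolated agent and the belief-only population become certain of $\theta^\star$, while under sharing $\mu_{i,t}(\theta')\to1$ for every $i$.
3. A smooth extension with $b$ more dimensions almost surely has odds $t^{b(\kappa-1/2)+o(1)}$ against $\theta^\star$, where
$$\kappa=\sum_{i,j:\ d_i>d_j}\pi_i\,[A'^{\,d_i-d_j}]_{ij}.$$

Here the data are common and $\theta^\star$ is correctly specified. With readings that ignore the data, this is the generically safe case of [16]. For every $\eta>0$, one agent who reads the news one period late makes it unsafe.

### 6.4 Independent signals

**Corollary 6.5 (Homophily).** Let Assumption 1 hold with signals independent across agents, and let $\theta^\star$ be smooth with tangent space $T$.

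1. If $f_i/\bar f-1\in T$ for all $i$, every extension of $\theta^\star$ is discarded almost surely. If all $f_i$ are equal, a smooth extension with $b$ more dimensions almost surely has odds $t^{-bH/2+o(1)}$, where $H=\sum_j\pi_j'^2$.
2. There is an instance with one symmetric network in which $\theta^\star$ is correct for every $f_i$ and for $\bar f$, and the belief-only population learns it, but under sharing everyone almost surely becomes certain of a false smooth rival.

Even in the safe case of common data, sharing slows learning. With equal influence it divides the exponent by $n$.

The instance in part 2 is as follows. A signal $(x,y)\in\{\pm1\}^2$ records whether a person is vaccinated and whether she is ill. Four communities, indexed by $(\sigma,\sigma')\in\{\pm1\}^2$, observe
$$f_{\sigma\sigma'}(x,y)=\tfrac14\big(1+\tfrac{\sigma x}2\big)\big(1+\tfrac{\sigma'y}2\big),\qquad A=A'=\tfrac34I+\tfrac1{16}\mathbf 1\mathbf 1^\top.$$
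Vaccination and illness are independent in each community, and also in the pooled data, which are uniform. Let $\theta^\star$ assert independence, with uniform priors on the two marginals. Let $\theta'$ assert dependence, with the uniform prior on the simplex. The odds on dependence are $t^{-1/2+o(1)}$ in the benchmark and $t^{9/128+o(1)}$ under sharing.

### 6.5 The price of disagreement

The quantity $-\log Z^\theta_{i,t}\ge0$ measures how much agent $i$'s sources disagree about the meaning of $\theta$. Step 1 divides this disagreement out. Consider charging it to the hypothesis instead:
$$\hat\mu_{i,t}(\theta)\propto Z^\theta_{i,t}\prod_j\mu_{j,t-1}(\theta)^{a_{ij}}.\tag{S2*}$$

**Theorem 6.6 (The subsidy and its removal).** Let Assumption 1 hold with $\eta=1$ and $\pi=\pi'$, and let $\theta,\theta'$ be viable. Almost surely,
$$\frac1{\log t}\sum_{s\le t}\sum_i\pi_i\big(-\log Z^\theta_{i,s}\big)\ \longrightarrow\ \Xi(\theta)+\lambda_\theta\ \ge0.$$
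If (S2*) replaces (S2), then for every $i$, almost surely,
$$\frac1{\log t}\log\frac{\mu_{i,t}(\theta)}{\mu_{i,t}(\theta')}\ \longrightarrow\ \lambda_{\theta'}-\lambda_\theta.$$

The Occam score is therefore the Bayesian score $-\lambda_\theta$ plus a subsidy for disagreement. In [16] disagreement dies out geometrically. Here new data renew it, and its total is of the same order as the Bayesian penalty.

The correction uses only messages that the agent already receives. When $A=A'$, it amounts to applying the standard rule of [13, 15] to the joint distribution of $(\theta,q)$.

**In the running example.** The flexible hypothesis pays a penalty of $\frac12\log t$ and collects a subsidy of $\frac{11}{16}\log t$. With $\eta=1$ and (S2*), its odds return to $t^{-1/2+o(1)}$ and the communities learn that there is no link.

## 7 Discussion

**Accurate forecasts do not certify beliefs.** In the running example, both hypotheses eventually predict the correct distribution of reports. An observer who checks only limiting forecasts will see nothing wrong while the population grows certain of a false claim.

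**Two channels.** Sharing a belief and sharing an interpretation separately differs from sharing a joint opinion, even over one network. Under the conditions of Theorem 6.6, separation can only raise a hypothesis's score, and it raises most the score of the hypothesis whose meaning is most disputed.

**Limitations and future work.** The rates are polynomial, and the rival in Theorem 6.3 may win very slowly when leakage is small. We do not treat ties in $\Xi$, hypotheses that are not viable, or networks that violate (A3). The correction is proved only for $\eta=1$ and $\pi=\pi'$. Whether a local correction exists for unequal influence remains open.

## 8 Conclusions

Under Assumption 1, confronting shared interpretations with data makes every viable hypothesis fit, and the Occam score determines the rate at which beliefs move between them. With nondegenerate noise, a smooth true hypothesis is safe from its extensions exactly when there is no positive leakage in the directions it excludes. Delays and homophily can both produce such leakage. A population of agents who would each reject an unnecessary explanation can thus come to accept it with certainty.

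## Appendix A. Two Estimates

Fix a viable $\theta$ and drop it from the notation. Constants may depend on the model but not on time. Put
$$w=\log(q/\bar f),\qquad k=D_{\rm KL}(\bar f\,\|\,q)=\langle1,e^w-1-w\rangle,\qquad\psi(s)=\frac{\mathbf 1_s}{\bar f(s)}-1\in\mathcal U.$$
Then $\langle\psi(s),x\rangle=x(s)$ for $x\in\mathcal U$, and
$$w(s)=\langle\psi(s),w\rangle-k.\tag{3}$$

The coordinates of $w$ are bounded above, so $|u|\le C|w|$. Considering the coordinate of $w$ of largest modulus gives $k\ge c\min(|w|^2,|w|)$ for some $c\in(0,1]$. As $u\to0$, we have $w=u+O(|u|^2)$ and $k=\frac12|u|^2+O(|u|^3)$.

Homogeneity implies that $m$ gives no mass to spheres centered at the origin. Hence $v(2\varepsilon)/v(\varepsilon)\to4^\lambda$. It follows that, for some $a$,
$$\frac{\log v(\varepsilon)}{\log\varepsilon}\to2\lambda\quad(\varepsilon\downarrow0),\qquad v(R\varepsilon)\le CR^av(\varepsilon)\quad(R\ge1,\ \varepsilon>0).\tag{4}$$

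For $\tau>0$ set $X=\sqrt\tau\,u$, $Y=\sqrt\tau\,w$ and $\nu_\tau=\nu/v(\tau^{-1/2})$. Define
$$J_\tau(z)=\int e^{\langle z,Y\rangle-\tau k}\,d\nu_\tau,\qquad M_\tau(z)=\frac1{J_\tau(z)}\int X\,e^{\langle z,Y\rangle-\tau k}\,d\nu_\tau.$$

**Lemma A.1 (Local estimates).** For all large $\tau$ and all $z\in\mathcal U$ with $|z|+3<c\sqrt\tau$,
$$|\log J_\tau(z)|\le C(1+|z|)^2,\qquad\|\nabla^jM_\tau(z)\|\le C(1+|z|)^{j+1}\quad(j=0,1,2).$$
Moreover, $M_\tau\to M$ and $\nabla M_\tau\to V$ locally uniformly as $\tau\to\infty$.

**Proof.** The set $\{|X|\le1\}$ has $\nu_\tau$-mass one. For large $\tau$, on this set $|Y|\le2$ and $\tau k\le C$. Hence $J_\tau(z)\ge e^{-2|z|-C}$.

Let $R=(|z|+3)/c$, so that $R<\sqrt\tau$. On $\{|Y|\ge R\}$,
$$\tau k\ge c\min(|Y|^2,\sqrt\tau|Y|)\ge(|z|+3)|Y|.$$
On that set, therefore,
$$\langle z,Y\rangle-\tau k\le-3|Y|\le-2|z|-|Y|.\tag{5}$$
By (4) and $|X|\le C|Y|$, we have $\nu_\tau(|Y|\le r)\le Cr^a$ for $r\ge1$. So $\int|Y|^pe^{-|Y|}d\nu_\tau\le C_p$ for each $p\ge0$.

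Splitting at $|Y|=R$ gives $J_\tau(z)\le CR^ae^{|z|R}+C$, which proves the first estimate. The same split, with the lower bound on $J_\tau$, bounds the $p$-th moment of $|Y|$ under the normalized tilted measure by $R^p+C_p'$. The derivative $\nabla M_\tau(z)$ is the covariance of $X$ and $Y$ under this measure, and the second derivative is a third central moment. The derivative bounds follow.

For convergence, fix $z$. By (5), the contribution of $\{|X|>r\}$ to each of these moment integrals tends to zero as $r\to\infty$, uniformly in large $\tau$. On $\{|X|\le r\}$, both $Y-X$ and $\tau k-\frac12|X|^2$ tend to zero uniformly. Vague convergence now gives $M_\tau(z)\to M(z)$ and $\nabla M_\tau(z)\to V(z)$. The derivative bounds make the convergence locally uniform. ∎

Write $\psi_{it}=\psi(\omega_{it})$ and, for $t>L+1$,
$$D_t=\sum_{s=1}^t\sum_j\pi'_j\psi_{js},\qquad\zeta_t=\sqrt{\frac\eta{t-1}}\;D_{t-L-1}.$$
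The increments of $D_t$ are bounded, centered, stationary and $L$-dependent, with limiting covariance $\Sigma$.

We use the following special case of [11, Theorem 4]. Such a sequence can be realized together with a Brownian motion $B$ of covariance $\Sigma$ so that $D_t-B(t)=O(t^{1/2-\gamma})$ almost surely, for some $\gamma>0$. In particular,
$$|D_t|^2=O(t\log\log t)\qquad\text{almost surely.}\tag{6}$$

**Lemma A.2 (Logarithmic averaging).** Let $\varphi$ be a continuous real function on $\mathcal U$ with polynomial growth, and let $\varphi_t\to\varphi$ locally uniformly. Suppose that $|\varphi_t(\zeta_t)|\le C(1+|\zeta_t|)^p$ eventually, almost surely. Let $\chi_t=\chi(\omega_t,\omega_{t-1},\dots)$ for a bounded measurable $\chi$. Then, almost surely,
$$\frac1{\log T}\sum_{t\le T}\frac{\varphi_t(\zeta_t)\chi_t}t\ \longrightarrow\ \mathbb E\varphi(G)\;\mathbb E\chi_0.$$

**Proof.** *Step 1: constant $\chi$.* We follow the argument of [12]. The process $U(x)=\sqrt\eta\,e^{-x/2}B(e^x)$ is stationary and ergodic, with the same marginal law as $G$. By the strong approximation and the Brownian modulus of continuity,
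$$\sup_{\log t\le x\le\log(t+1)}|\zeta_t-U(x)|\to0\qquad\text{almost surely.}$$
Apply the ergodic theorem to a countable convergence-determining family of bounded Lipschitz functions, and to the integer powers of $1+|U|$. Almost surely, the measures $(\log T)^{-1}\sum_{t\le T}t^{-1}\delta_{\zeta_t}$ converge weakly to the law of $G$, and their moments of each order stay bounded. This statement concerns only the law of $(\zeta_t)$, so it holds on the original space.

Truncation proves the claim for constant $\chi$. It also shows that the logarithmic average of $|\varphi_t(\zeta_t)-\varphi(\zeta_t)|$ tends to zero.

*Step 2: general $\chi$.* By Step 1 and approximation, we may assume that $\varphi_t=\varphi$ is bounded and Lipschitz and that $\mathbb E\chi_0=0$. Since $|\zeta_{t+1}-\zeta_t|=O(t^{-1/2})$, the sequence $\varphi(\zeta_t)/t$ has summable increments. For fixed $h$, replacing $\chi_t$ by $\chi^h_t=h^{-1}\sum_{r=0}^{h-1}\chi_{t+r}$ therefore changes the sum by $O_h(1)$.

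The signal process is ergodic by (A2). So the absolute value of the normalized sum has upper limit at most $\|\varphi\|_\infty\mathbb E|\chi_0^h|$. This tends to zero as $h\to\infty$ by the mean ergodic theorem. ∎

## Appendix B. Proofs

### B.1 Proofs of Section 4

**Proof of Proposition 4.1.** Let $h_j=d\nu_{j,0}/d\nu$. Induction on (S1) and (S3) gives (1) with the factor $\exp(\sum_j[A'^t]_{ij}\log h_j)$ in place of $e^{O(\rho^t)}$. The functions $\log h_j$ are bounded by (A4), and $\sum_j\pi'_j\log h_j$ is constant. This proves (1).

Define the bounded stationary sequence
$$R_{it}=\sum_{r=1}^L\sum_j[A'^r]_{ij}\psi_{j,t-r}+\sum_{r>L}\sum_j\big([A'^r]_{ij}-\pi'_j\big)\psi_{j,t-r}.$$
Then
$$\sum_{r=1}^{t-1}\sum_j[A'^r]_{ij}\psi_{j,t-r}=D_{t-L-1}+R_{it}+O(\rho^t).$$
Set $\tau=\eta(t-1)$. By (1) and (3),
$$\frac{l_{i,t}(s\mid\theta)}{\bar f(s)}=e^{O(\rho^t)}\big(1+\delta_{it}(s)\big),\qquad\delta_{it}=\frac1{\sqrt\tau}M_\tau\Big(\zeta_t+\frac{\eta R_{it}}{\sqrt\tau}+O(\rho^t)\Big).\tag{7}$$
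By (6), $|\zeta_t|\le\log t$ eventually. Lemma A.1 then gives $\delta_{it}=O(t^{-1/2}\log t)$ almost surely. ∎

### B.2 Proofs of Section 5

**Proof of Theorem 5.2.** Put $y^\theta_{it}=\log\big(l_{i,t}(\omega_{it}\mid\theta)/\bar f(\omega_{it})\big)$.

*Step 1: reduction to a weighted sum.* The vector $\phi_t$ of log-belief ratios satisfies $\phi_t=A\phi_{t-1}+x_t$, where $x_{it}=y^\theta_{it}-y^{\theta'}_{it}$. Since $A^r=\mathbf 1\pi^\top+O(\rho^r)$,
$$\phi_{i,t}=\sum_{s\le t}\pi^\top x_s+O\Big(1+\max_{s\le t}\|x_s\|_\infty\Big).\tag{8}$$
Proposition 4.1 gives $x_t\to0$. It therefore suffices to prove, for each viable $\theta$, that almost surely
$$\frac1{\log T}\sum_{t\le T}\sum_i\pi_iy^\theta_{it}\longrightarrow\Xi(\theta).\tag{9}$$

*Step 2: expansion.* By (7), Lemma A.1 and Taylor's formula, almost surely,
$$\delta_{it}=\frac{M_\tau(\zeta_t)}{\sqrt\tau}+\frac{\nabla M_\tau(\zeta_t)R_{it}}{t-1}+O(t^{-3/2}\log^3t).$$
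Expanding $\log(1+\langle\psi_{it},\delta_{it}\rangle)$ to second order gives
$$\sum_i\pi_iy_{it}=\Gamma_t+\frac1t\sum_i\pi_i\Big[\langle\psi_{it},\nabla M_\tau(\zeta_t)R_{it}\rangle-\frac{\langle\psi_{it},M_\tau(\zeta_t)\rangle^2}{2\eta}\Big]+O(t^{-3/2}\log^3t),\tag{10}$$
where
$$\Gamma_t=\tau^{-1/2}\Big\langle\sum_i\pi_i\psi_{it},\,M_\tau(\zeta_t)\Big\rangle.$$
The error in (10) is summable.

*Step 3: the first term is negligible.* The vector $M_\tau(\zeta_t)$ is defined for every $t>L+1$, because by (3) its tilting factor is bounded above. Also $\tau^{-1/2}M_\tau(\zeta_t)$ is bounded, since $u$ is.

The vector $\zeta_t$ depends only on signals up to time $t-L-1$. The vector $\sum_i\pi_i\psi_{it}$ is independent of those signals by (A2), and is centered by (A3). Along each residue class modulo $L+1$, the $\Gamma_t$ are therefore bounded martingale differences. Their conditional variances up to time $T$ sum to at most
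$$C\sum_{t\le T}|M_\tau(\zeta_t)|^2/t=O(\log T),$$
by Lemma A.2. A square-integrable martingale converges where its predictable quadratic variation is finite, and elsewhere is $o$ of that variation. Hence $\sum_{t\le T}\Gamma_t=o(\log T)$ almost surely.

*Step 4: the drift.* In coordinates, the bracket in (10) is a finite sum of terms of the form $\varphi_t(\zeta_t)\chi_t$, to which Lemmas A.1 and A.2 apply. It remains to compute the means of the stationary factors.

For fixed $x\in\mathcal U$, (A3) gives
$$\mathbb E\sum_i\pi_i\langle\psi_{it},x\rangle^2=\sum_s\bar f(s)x(s)^2=|x|^2.$$
For a fixed symmetric operator $V$ on $\mathcal U$,
$$\mathbb E\sum_i\pi_i\langle\psi_{it},VR_{it}\rangle=\operatorname{tr}(KV).$$
By linearity it is enough to check this for $V=e\otimes e$. It is then the definition of $K$, because the terms containing $\pi'_j$ in $R_{it}$ have lag $r>L$ and contribute zero by independence and centering.

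The bracket thus contributes $(\Xi(\theta)+o(1))\log T$. This proves (9). ∎

### B.3 Proofs of Section 6

We first compare a smooth $\theta^\star$ with an extension $\theta'$. The tilted measure of $\theta'$ is a product over $T\oplus T^\perp$. Let $M^\perp$ and $V^\perp$ be the mean and covariance of its second factor. Then
$$\Xi(\theta')-\Xi(\theta^\star)=\mathbb E\Big[\operatorname{tr}\big(KV^\perp(G)\big)-\frac1{2\eta}|M^\perp(G)|^2\Big].\tag{11}$$
The second factor of $m_{\theta'}$ is homogeneous and not concentrated at the origin, so it is not a point mass. Hence $\nabla M^\perp=V^\perp\ne0$, and the continuous function $M^\perp$ is not identically zero. If $\Sigma$ is nonsingular, it follows that
$$\mathbb E|M^\perp(G)|^2>0.\tag{12}$$

**Proof of Proposition 6.2.** A one-agent population satisfies Assumption 1 with $K=0$ and $\Sigma=I$. By (11) and (12), its score difference $\Xi_i(\theta')-\Xi_i(\theta^\star)$ is negative. In the smooth case it equals $-b/2$ by (2). Theorem 5.2 gives the claim for isolated agents.

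When $A'=I$, each agent's likelihoods are those she would have in isolation. Apply (9) to each agent separately, and then (8). The benchmark exponent is $\sum_i\pi_i(\Xi_i(\theta')-\Xi_i(\theta^\star))<0$. ∎

**Proof of Theorem 6.3.** *Part 1.* The operator $V^\perp$ is positive semidefinite with range in $T^\perp$, so $\operatorname{tr}(KV^\perp)\le0$. By (12), the difference (11) is negative. Apply Theorem 5.2.

*Part 2, construction.* Normalize $|e|=1$, and set
$$\beta=\langle e,Ke\rangle>0,\qquad\sigma^2=\eta\langle e,\Sigma e\rangle\in(0,1].$$
Let $p$ be an odd positive integer and $\alpha=1/p$. Draw $q_0$ from $\nu^{\theta^\star}$ conditioned on a small ball around $\bar f$. Independently, draw $y$ uniformly from a small interval symmetric about zero. Let every agent's initial interpretation of $\theta'$ be the law of
$$q=q_0+y^p\bar fe.$$

Near $\bar f$, the manifold of $\theta^\star$ is a graph over $T$, and $e\perp T$. So $q$ lies off the manifold unless $y=0$. Moreover, $u(q)=u(q_0)+y^pe$ has norm comparable to $|u(q_0)|+|y|^p$. Rescaling the two independent summands shows that $\theta'$ is viable. Its limit measure is the product of Lebesgue measure on $T$ and a multiple of $|x|^{\alpha-1}dx$ on the line $\mathbb Re$. Thus $\theta'$ is an extension.

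*Part 2, the score.* Let $M_\alpha(z)$ and $V_\alpha(z)$ be the mean and variance of the density on $\mathbb R$ proportional to $|x|^{\alpha-1}e^{zx-x^2/2}$. Integrating the derivative of $x|x|^{\alpha-1}e^{zx-x^2/2}$ gives
$$V_\alpha(z)+M_\alpha(z)^2=\alpha+zM_\alpha(z).$$
Let $g\sim\mathcal N(0,\sigma^2)$ and $\bar V_\alpha=\mathbb EV_\alpha(g)$. Since $M_\alpha'=V_\alpha$, Gaussian integration by parts gives $\mathbb E[gM_\alpha(g)]=\sigma^2\bar V_\alpha$. Therefore
$$\mathbb EM_\alpha(g)^2=\alpha-(1-\sigma^2)\bar V_\alpha,$$
and (11) becomes
$$\frac{\Xi(\theta')-\Xi(\theta^\star)}\alpha=\Big(\beta+\frac{1-\sigma^2}{2\eta}\Big)\frac{\bar V_\alpha}\alpha-\frac1{2\eta}.\tag{13}$$

Now let $\alpha\downarrow0$ with $z$ fixed. We have $\frac\alpha2\int|x|^{\alpha-1}e^{zx-x^2/2}dx\to1$. Hence $M_\alpha(z)=O(\alpha)$ and
$$\frac{V_\alpha(z)}\alpha\to\frac12\int|x|\,e^{zx-x^2/2}\,dx.$$
By Fatou's lemma and Tonelli's theorem,
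$$\liminf_{\alpha\downarrow0}\frac{\bar V_\alpha}\alpha\ge\frac12\int|x|\,e^{-(1-\sigma^2)x^2/2}\,dx=\frac1{1-\sigma^2},$$
where the right side is $+\infty$ if $\sigma^2=1$. The lower limit of (13) is thus at least $\beta/(1-\sigma^2)>0$. Choose $p$ large and apply Theorem 5.2. ∎

**Proof of Corollary 6.4.** Assumption 1 holds with $L=\max_id_i$. We have
$$\sum_{s\le t}\sum_j\pi'_je(\omega_{js})=\sum_{s=1}^te(\xi_s)+O(1),$$
so $\Sigma=I$. The expectation $\mathbb E[e(\omega_{i,0})e(\omega_{j,-r})]$ equals $|e|^2$ if $r=d_i-d_j$, and zero otherwise. So $K=\kappa I$, and (2) gives part 3.

Equal delays give $\kappa=0$, and part 1 follows from Theorem 6.3.

If delays are unequal, strong connectivity provides an agent $i$ of maximal delay and an agent $j$ with $a'_{ij}>0$ and $r=d_i-d_j\ge1$. Then $[A'^r]_{ij}\ge a'_{ij}(a'_{jj})^{r-1}>0$, so $\kappa>0$. Since $T^\perp\ne\{0\}$, Theorem 6.3 supplies the rival. The agents share their data distribution and initial interpretations, so Proposition 6.2 applies to it. ∎

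**Proof of Corollary 6.5.** Write $b_i=f_i/\bar f-1$. Independence gives
$$\langle e,\Sigma e\rangle=\sum_j\pi_j'^2\operatorname{Var}_{f_j}(e),\qquad\langle e,Ke\rangle=\sum_{r\ge1}\sum_{i,j}\pi_i[A'^r]_{ij}\langle b_i,e\rangle\langle b_j,e\rangle.$$
The first form is positive definite because the $f_j$ have full support. If all $b_i$ lie in $T$, the second vanishes on $T^\perp$, and Theorem 6.3 applies. With common data, $K=0$ and $\Sigma=HI$, so (2) gives the rate.

In the instance of Section 6.4, $T$ is spanned by the functions $x$ and $y$, and $T^\perp$ by the unit vector $e=xy$. We have $\langle b_{\sigma\sigma'},e\rangle=\sigma\sigma'/4$. As a function of the community, this is an eigenvector of $A'$ with eigenvalue $3/4$. Hence
$$\langle e,Ke\rangle=\frac1{16}\sum_{r\ge1}\Big(\frac34\Big)^r=\frac3{16},\qquad\langle e,\Sigma e\rangle=\frac14\Big(1-\frac1{16}\Big)=\frac{15}{64}.$$
By (2), the exponent is $\frac3{16}-\frac{15}{128}=\frac9{128}$. At each $f_i$ the two hypotheses are smooth of dimensions two and three, so Proposition 6.2 gives the benchmark exponent $-\frac12$. ∎

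**Proof of Theorem 6.6.** Fix $\theta$. Define unnormalized measures by $\tilde\nu_{i,0}=\nu_{i,0}$ and
$$\tilde\nu_{i,t}=e^{w(\omega_{it})}\prod_j\tilde\nu_{j,t-1}^{\,a'_{ij}}.$$
Let $e^{W_{i,t}}$ be the mass of $\tilde\nu_{i,t}$. Since $\eta=1$, induction gives $\tilde\nu_{i,t}=e^{W_{i,t}}\nu_{i,t}$ and
$$W_{i,t}=\sum_ja'_{ij}W_{j,t-1}+\log Z_{i,t}+y_{it}.\tag{14}$$
Because $\pi^\top A'=\pi^\top$ and $W_{i,0}=0$, the weighted sum telescopes:
$$\sum_{s\le t}\sum_i\pi_i\big(y_{is}+\log Z_{i,s}\big)=\sum_i\pi_iW_{i,t}.\tag{15}$$

Unrolling the definition of $\tilde\nu_{i,t}$ as in Proposition 4.1, and using (3), gives
$$W_{i,t}=\log v(t^{-1/2})+\log J_t\Big(\frac{D_t+O(1)}{\sqrt t}\Big)+O(1).$$
By (4), (6) and Lemma A.1, $W_{i,t}=-\lambda_\theta\log t+o(\log t)$ almost surely. Subtracting (15) from (9) proves the first limit. It is nonnegative because $Z_{i,t}\le1$.

Under (S2*) the interpretations are unchanged, and the increment of the log-belief ratio is
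$$x_{it}=\big(y^\theta_{it}+\log Z^\theta_{i,t}\big)-\big(y^{\theta'}_{it}+\log Z^{\theta'}_{i,t}\big).$$
By (14) and the asymptotics of $W$, this is $o(\log t)$. Equations (8) and (15) give the second limit. ∎

## References

1. A. P. Dawid. Statistical theory: the prequential approach. *J. Roy. Statist. Soc. A* 147, 1984.
2. P. DeMarzo, D. Vayanos, J. Zwiebel. Persuasion bias, social influence, and unidimensional opinions. *Quart. J. Econ.* 118, 2003.
3. B. Efron. The estimation of prediction error: covariance penalties and cross-validation. *J. Amer. Statist. Assoc.* 99, 2004.
4. C. Genest, J. Zidek. Combining probability distributions: a critique and an annotated bibliography. *Statist. Sci.* 1, 1986.
5. B. Golub, M. Jackson. How homophily affects the speed of learning and best-response dynamics. *Quart. J. Econ.* 127, 2012.
6. P. Grünwald, S. de Rooij. Asymptotic log-loss of prequential maximum likelihood codes. *COLT*, 2005.
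7. J. Hallgren, D. Hyland, M. Albarracin. Can network models of science do without pluralist agents? arXiv:2611.04590, 2026.
8. J. Hare, C. Uribe, L. Kaplan, A. Jadbabaie. Non-Bayesian social learning with uncertain models. *IEEE Trans. Signal Process.* 68, 2020.
9. W. Jefferys, J. Berger. Ockham's razor and Bayesian analysis. *American Scientist* 80, 1992.
10. D. J. Jin. Singular equilibrium and selection of narratives. arXiv:2610.11615, 2026.
11. J. Kuelbs, W. Philipp. Almost sure invariance principles for partial sums of mixing B-valued random variables. *Ann. Probab.* 8, 1980.
12. M. Lacey, W. Philipp. A note on the almost sure central limit theorem. *Statist. Probab. Lett.* 9, 1990.
13. A. Lalitha, T. Javidi, A. Sarwate. Social learning and distributed hypothesis testing. *IEEE Trans. Inform. Theory* 64, 2018.
14. P. Molavi, A. Tahbaz-Salehi, A. Jadbabaie. A theory of non-Bayesian social learning. *Econometrica* 86, 2018.
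15. A. Nedić, A. Olshevsky, C. Uribe. Fast convergence rates for distributed non-Bayesian learning. *IEEE Trans. Automat. Control* 62, 2017.
16. P. Rodríguez Farrés, J. Cerquides. Contagious misinterpretations: social learning with shared interpretations. arXiv:2610.20381, 2026.
17. G. Schwarz. Estimating the dimension of a model. *Ann. Statist.* 6, 1978.
18. S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.
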